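# The Limits of Variance Interpolation: Sharp Rates for the Joint Mean–Variance Prediction Band

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang (2022) proposed a semi-definite program that learns the center and the width of a prediction band together, with a parameter $\gamma$ balancing the two. The accompanying theory needs a center fixed in advance and an inflated band, and gives the rate $n^{-1/2}$. We determine the exact worst-case rates of the joint program, with no inflation and no calibration. Suppose the kernel eigenvalues decay as $j^{-\tau}$ and the response is bounded with a bounded density. For $\gamma\le1$ the miscoverage is then $O((\gamma n^\tau)^{-1/(\tau+1)})$. One example matches this bound for all $n$ and $\gamma\ge n^{-\tau}$, and its coverage collapses to zero once $\gamma\ll n^{-\tau}$. We also show that no procedure can recover a well-specified band faster than $n^{-\tau/(\tau+2)}$, or $n^{-\tau/(\tau+1)}$ if the center is known. The program attains both limits, the second without any tuning. The main tool is a determinant bound on the number of observations that touch the band.

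***Keywords***— Prediction band, variance interpolation, semi-definite programming, support vectors, minimax lower bound.

## 1 Introduction

A band fitted to contain every training point may still miss many new ones. The danger grows when the center is learned from the same data, because a flexible center can absorb the noise and leave a band of almost no width. The variance interpolation method of Liang (2022) is exposed to exactly this risk. Every experiment in that paper uses a program that fits center and width jointly. Its coverage theorem, however, concerns a fixed center and a band enlarged by a confidence parameter $\delta>0$.

Three suggestions in that paper are left without proof: that one may take $\delta=0$ in large samples, that the order $n^{-1/2}$ is optimal, and that the joint program is a valid way to dispense with a given predictive model. We settle how far each of them holds. The answers are governed by the spectra of the kernels, which enter the earlier bound only through a constant.

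### 1.1 The Program and Its Band

Let $(x_i,y_i)$, $i\le n$, be i.i.d. from a distribution $\mathcal P$ on $\mathcal X\times\mathbb R$, with $n\ge2$. Let $K^{\mathsf m},K^{\mathsf v}$ be measurable positive semi-definite kernels. Their reproducing kernel Hilbert spaces $\mathcal H^{\mathsf m},\mathcal H^{\mathsf v}$ are assumed separable, and their feature maps are $\psi_x,\phi_x$. We abbreviate $\psi_i=\psi_{x_i}$ and $\phi_i=\phi_{x_i}$. In operator form, Liang's joint semi-definite program (SDP) is

$$
\widehat{\mathsf{Opt}}_n=\min_{m\in\mathcal H^{\mathsf m},\ A\succeq0}\ \gamma\|m\|^2+\operatorname{Tr}A
\quad\text{s.t.}\quad \langle\phi_i,A\phi_i\rangle\ge(y_i-m(x_i))^2,\quad i\le n. \tag{1}
$$

We allow $\gamma=\infty$, which forces $m=0$, with the convention $\infty\cdot0=0$. Applied to residuals, this is the program for a center fixed in advance.

Given a solution $(\hat m,\hat A)$, put $\hat v(x)=\langle\phi_x,\hat A\phi_x\rangle$ and $\hat s=\sqrt{\hat v}$. The band and its miscoverage are

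$$
\widehat{\mathsf{PI}}(x,\delta)=\big[\hat m(x)\pm\sqrt{1+\delta}\,\hat s(x)\big],\qquad
\mathsf{Err}(\delta)=\mathbb P_{(x,y)\sim\mathcal P}\big[y\notin\widehat{\mathsf{PI}}(x,\delta)\big].
$$

An observation whose constraint holds with equality is a **contact point**. We write $\widehat N$ for the number of contact points. Solutions of (1) need not be unique, and our results hold for all of them.

### 1.2 An Illustration

A large $\gamma$ is costly. Suppose both kernels are the same radial basis function kernel. Proposition 6 shows that, for every data set,

$$
\hat s(x)\ge\gamma\,|\hat m(x)|\quad\text{for all }x.
$$

With $\gamma\ge1$, the band therefore contains zero everywhere, however strong the signal. An informative band needs a small $\gamma$, and the question is how much coverage this costs.

Table 1 gives the answer when both kernels have eigenvalues of order $j^{-\tau}$. The distance in the last column is defined in Section 2.2.

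**Table 1.** Worst-case orders at $\delta=0$. Each has matching upper and lower bounds.

| Regime | Miscoverage | Distance to the true band |
|---|---|---|
| Known center | $n^{-\tau/(\tau+1)}$ | $n^{-\tau/(\tau+1)}$ (minimax) |
| $\gamma=1$ | $n^{-\tau/(\tau+1)}$ | constant |
| $\gamma=n^{-\tau/(\tau+2)}$ | $n^{-\tau/(\tau+2)}$ | $n^{-\tau/(\tau+2)}$ (minimax) |
| $\gamma\ll n^{-\tau}$ | tends to 1 | constant |

### 1.3 Contact Points, Determinants and Connections

**Counting contact sets.** Take $\gamma=\infty$ and a kernel with positive values. If $S$ is the contact set and $|S|=k$, the optimality conditions give $(|y_i|)_{i\in S}=\mathbf K_S\alpha$. Here $\mathbf K_S$ is the Gram matrix on $S$, and $\alpha$ lies in a simplex of bounded size. The responses on $S$ are thus confined to a set of volume at most $C^k\det(\mathbf K_S)/k!$.

When the eigenvalues decay, this volume is so small that few subsets of the sample can be contact sets at all. The calculation resembles the count of edges of a random polygon by Rényi and Sulanke (1963). Our main technical work extends it to arbitrary kernels, where $\hat A$ may have higher rank and the optimality conditions are nonlinear.

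**Sample compression.** A compression bound (Floyd and Warmuth, 1995) takes a union over all small subsets of the sample. We take the union only over the subsets that can be contact sets. The logarithm of their number is controlled by a log-determinant, the population analogue of the information gain of Srinivas et al. (2010). Weighting by ridge leverage scores (Alaoui and Mahoney, 2015) lets us avoid any assumption on eigenfunctions.

### 1.4 Literature Review

**Sum-of-squares bands.** Building on the models of Marteau-Ferey et al. (2020), Liang (2022) obtained
$$\mathsf{Err}(\delta)\lesssim\delta^{-1}(\widehat{\mathsf{Opt}}_n\vee1)\sqrt{\log n/n}$$
for a fixed center. Fan et al. (2023) minimize the average squared width instead, and also treat an estimated center. Their bounds for the initial band are of order $n^{-1/2}$ or slower, and require a positive enlargement outside VC classes. Allain et al. (2025, 2026) develop scalable variants and obtain coverage by split conformal calibration. To our knowledge, no earlier work gives a rate for the uninflated band with an infinite-dimensional kernel, or a matching lower bound.

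**Random convex programs and support vectors.** Interval predictor models (Campi et al., 2009) have guarantees in terms of their finite dimension. In infinite dimension, Campi and Garatti (2021) show that the risk is close to the observed fraction of active or violated constraints, but do not bound that fraction in advance. The dimension-free bounds of Lauer (2023) need a margin. For soft-margin regression, Schölkopf et al. (2000) and Steinwart and Christmann (2008) relate the fraction of support vectors to the mass outside the tube. Theorem 1 gives a sublinear bound, known before seeing the data, for the hard constraints in (1).

**Frontier estimation.** A sharp support boundary of smoothness $\beta$ in $d$ variables can be estimated at the rate $n^{-\beta/(\beta+d)}$ (Korostelev and Tsybakov, 1993; Härdle et al., 1995). Jirak et al. (2014) give adaptive estimators. Bouchard et al. (2004) use a kernel linear program with a tuned bandwidth, and observe that its solution is sparse in practice. Our minimax exponents are of this classical form, and we prove that lower bound by Assouad's method. The new point is that (1) attains them with fixed kernels.

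## 2 Theory for the Uninflated Band

We use three assumptions.

- **[A1]** (Bounded kernels) $K^{\mathsf m}(x,x)\le1$ and $K^{\mathsf v}(x,x)\le1$ for all $x$.
- **[A2]** (A flat band can be covered) There are an integer $R$ and an operator $A_0\succeq0$ with $\operatorname{Tr}A_0\le R$ and $\langle\phi_x,A_0\phi_x\rangle\ge1$ for all $x$.
- **[A3]** (Continuous response) Given $x$, the response has a Lebesgue density bounded by $L$.

**Discussion of Assumptions.** [A1] is a normalization. [A2] holds if $\mathcal H^{\mathsf v}$ contains the constants. It also holds if $\mathcal X$ is compact and $K^{\mathsf v}$ is continuous with positive diagonal: a finite cover gives $A_0=C\sum_j\phi_{z_j}\otimes\phi_{z_j}$. Section 3.3 shows that neither [A2] nor [A3] can be dropped. We assume nothing about the smoothness of the conditional mean or variance.

Let $T^{\mathsf m}=\mathbb E[\psi_x\otimes\psi_x]$ and $T^{\mathsf v}=\mathbb E[\phi_x\otimes\phi_x]$. Their nonzero eigenvalues $\lambda^{\mathsf m}_j,\lambda^{\mathsf v}_j$ are those of the two integral operators. Define

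$$
\Gamma(\varepsilon)=\sum_j\log\Big(1+\frac{\lambda_j^{\mathsf m}}{\gamma\varepsilon}\Big)+\sum_j\log\Big(1+\frac{\lambda_j^{\mathsf v}}{\varepsilon}\Big).
$$

We will often specialize to the decay assumed by Liang,

$$
\lambda_j^{\mathsf m}\le C_0j^{-\tau_{\mathsf m}},\qquad\lambda_j^{\mathsf v}\le C_0j^{-\tau_{\mathsf v}},\qquad\tau_{\mathsf m},\tau_{\mathsf v}>1. \tag{2}
$$

The corresponding rates are

$$
r_n^{\mathsf v}=n^{-\tau_{\mathsf v}/(\tau_{\mathsf v}+1)},\qquad
r_n^{\mathsf m}=(\gamma n^{\tau_{\mathsf m}})^{-1/(\tau_{\mathsf m}+1)},\qquad
r_n(\gamma)=\min\{1,\ r_n^{\mathsf v}+r_n^{\mathsf m}\}.
$$

Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, never depend on $n$ or $\gamma$.

**Theorem 1 (Upper bound).** *Assume [A1]–[A3]. Fix $\gamma\in(0,\infty]$, $\varepsilon\in(0,1]$ and $B,t>0$, and put $Q=nLB\varepsilon+\Gamma(\varepsilon)+1$. With probability at least $1-2e^{-t}-\mathbb P(\max_i|y_i|>B)$, every solution of (1) satisfies*

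$$
\widehat N\le CQ+t,\qquad\mathsf{Err}(0)\le C\,\frac{Q+\log n+t}{n},
$$

*where $C$ depends only on $R$. In particular, if (2) holds and $y$ is bounded, then with probability at least $1-n^{-10}$,*

$$
\widehat N\lesssim n\,r_n(\gamma),\qquad\mathsf{Err}(0)\lesssim r_n(\gamma).
$$

The lower bounds use categorical covariates. For each $q\in\{2,4,8,\dots\}$, let $x$ have three coordinates $x^{q,1},x^{q,2},x^{q,3}$ that are uniform on $\{1,\dots,q\}$. All coordinates are independent. For $\tau>1$, define the **overlap kernel**

$$
K_\tau(x,z)=c_\tau\sum_{q}q^{1-\tau}\sum_{j=1}^3\mathbf 1\{x^{q,j}=z^{q,j}\},\qquad c_\tau=\frac{2^{\tau-1}-1}{3}.
$$

It is continuous on a compact product space, satisfies [A1]–[A2], and has eigenvalues $\lambda_j\asymp j^{-\tau}$ (Section 3.1). The **overlap model** is this design with $K^{\mathsf m}=K_{\tau_{\mathsf m}}$ and $K^{\mathsf v}=K_{\tau_{\mathsf v}}$.

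**Theorem 2 (Lower bound).** *In the overlap model, let $y$ be uniform on $[-1,1]$ and independent of $x$.*

*(a) For every $n$ and $\gamma\in(0,\infty]$, with probability at least $0.9$, every solution of (1) satisfies*

$$
\mathsf{Err}(\delta)\ge c\,r_n(\gamma)-\delta/2\quad\text{for all }\delta\ge0.
$$

*(b) If $\gamma n^{\tau_{\mathsf m}}\to0$, then $\widehat{\mathsf{Opt}}_n\to0$ and $\mathsf{Err}(\delta)\to1$ in probability, for every fixed $\delta\ge0$.*

### 2.1 What the Theorems Say

**Coverage.** For a fixed center, the miscoverage is $O(n^{-\tau_{\mathsf v}/(\tau_{\mathsf v}+1)})$ with no inflation. This is faster than $n^{-1/2}$ for every $\tau_{\mathsf v}>1$. By comparison, removing the inflation from Liang's bound at a cost of $O(\delta)$ gives $n^{-1/4}$ at best. If both spectra are $O(\exp(-cj^{1/d}))$, as for Gaussian kernels on a bounded subset of $\mathbb R^d$, take $\varepsilon=1/n$. For bounded responses and $\gamma\le1$, this gives $\mathsf{Err}(0)\lesssim\log^{d+1}(n/\gamma)/n$.

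**Optimality.** Theorems 1 and 2 match up to constants, on a single distribution that does not vary with $n$ or $\gamma$. The upper bound is out of reach for any argument that is uniform over feasible bands of bounded trace. Section 3.1 exhibits such a band with the larger miscoverage $n^{-\tau_{\mathsf v}/(\tau_{\mathsf v}+2)}$.

**Phase transition.** For bounded responses, coverage tends to one whenever $\gamma n^{\tau_{\mathsf m}}\to\infty$. In the example it tends to zero when $\gamma n^{\tau_{\mathsf m}}\to0$. The objective value vanishes in the second regime, so for the joint program a small objective value does not certify coverage.

### 2.2 Width and the Choice of $\gamma$

Coverage can always be bought with width, so we also compare the band with the truth. Fix the kernels, the law of $x$, and a constant $L\ge1$. Let $\mathcal C$ be the class of distributions with the following two properties.

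1. Given $x$, the response is supported on $\mathsf{PI}^\star(x)=[m^\star(x)\pm\sigma(x)]$, with density between $1/L$ and $L$ there. The center satisfies $\|m^\star\|_{\mathcal H^{\mathsf m}}\le1$.
2. We have $\sigma^2(x)=\langle\phi_x,A^\star\phi_x\rangle$ with $A^\star\succeq0$, and some weight $w:\mathcal X\to[1/L,L]$ satisfies

$$
\mathbb E[w(x)\,\phi_x\otimes\phi_x]\preceq I,\qquad\mathbb E[w\sigma^2]=\operatorname{Tr}A^\star. \tag{3}
$$

Condition (3) says that $A^\star$ solves the population minimum-trace program with multiplier $w$. It is our notion of a well-specified width, and it holds in two useful cases.

- If $T^{\mathsf v}=\lambda I$ in finite dimension, every $A^\star$ satisfies (3) with $w=1/\lambda$. This covers the affine kernel on Liang's simulation design $x\sim\mathrm{Unif}[-\sqrt3,\sqrt3]$.
- If $K^{\mathsf v}\ge0$ and $\sigma(x)=\mathbb E_z[K^{\mathsf v}(x,z)g(z)]$ with $g>0$, then (3) holds with $w=g/\sigma$ (Section A.3).

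Let $\mathcal C_0\subset\mathcal C$ be the subclass with $m^\star=0$. For any band $J$, define

$$
\mathsf{Dist}(J)=\mathbb E_x\big|J(x)\,\triangle\,\mathsf{PI}^\star(x)\big|,
$$

the mean length of the symmetric difference. On $\mathcal C$, this is of the same order as the miscoverage plus the positive part of the excess mean length. Write $\widehat{\mathsf{PI}}=\widehat{\mathsf{PI}}(\cdot,0)$.

**Theorem 3 (Minimax rates).**

*(a) Assume [A1], [A2] and (2). Uniformly over $\mathcal C$,*

$$
\mathbb E\,\mathsf{Dist}(\widehat{\mathsf{PI}})\lesssim\gamma\|m^\star\|^2+r_n(\gamma).
$$

*For (b) and (c), take the overlap model, with $L$ at least a constant depending on $\tau_{\mathsf v}$.*

*(b) Every procedure that outputs a band $J$ satisfies*

$$
\sup_{\mathcal C_0}\mathbb E\,\mathsf{Dist}(J)\gtrsim r_n^{\mathsf v},\qquad
\sup_{\mathcal C}\mathbb E\,\mathsf{Dist}(J)\gtrsim r_n^{\mathsf v}+n^{-\tau_{\mathsf m}/(\tau_{\mathsf m}+2)}.
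$$

*(c) For all $\gamma\in(0,1]$, $\ \sup_{\mathcal C}\mathbb E\,\mathsf{Dist}(\widehat{\mathsf{PI}})\asymp\gamma+r_n(\gamma)$.*

By (a), the choice $\gamma=n^{-\tau_{\mathsf m}/(\tau_{\mathsf m}+2)}$ attains the bound for $\mathcal C$. The fixed-center program, which has no tuning parameter, attains the bound for $\mathcal C_0$. The proof is in Section A.3.

### 2.3 Intuition and Proof of Theorem 1

Deleting slack constraints does not affect optimality. Every solution therefore solves a smaller program in which all constraints are equalities. We show that few subsets of the sample admit such a solution, and then test each of them on the remaining observations.

Replacing $K^{\mathsf m}$ by $K^{\mathsf m}/\gamma$, we may take $\gamma=1$. The proof uses only that $T^{\mathsf m}$ has finite trace, and not the bound $K^{\mathsf m}\le1$. Write $\Gamma=\Gamma(\varepsilon)$ and define

$$
\kappa(x)=\varepsilon+\langle\psi_x,(I+T^{\mathsf m}/\varepsilon)^{-1}\psi_x\rangle+\langle\phi_x,(I+T^{\mathsf v}/\varepsilon)^{-1}\phi_x\rangle.
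$$

Since $u/(1+u)\le\log(1+u)$, we have

$$
\mathbb E\,\kappa(x)\le\varepsilon(1+\Gamma). \tag{4}
$$

Call a data set **tight** if its responses lie in $[-B,B]$ and (1) has a solution on it for which every point is a contact point. The empty set is tight. Tightness is a semialgebraic condition on the responses and Gram matrices, so it is measurable. The key estimate, proved in Section A.2, is the following.

**Lemma 4 (Volume).** *For any $x_1,\dots,x_k$, the set of $y\in\mathbb R^k$ that make $\{(x_i,y_i)\}_{i\le k}$ tight has volume at most*

$$
e^{C\Gamma}\,\frac{(CB)^k}{k!}\prod_{i=1}^k\kappa(x_i),
$$

*where $C$ depends only on $R$.*

**Counting.** Let $Z_k$ be the number of tight $k$-element subsets of the sample. By [A3], Lemma 4, independence and (4),

$$
\mathbb EZ_k\le\frac{n^k}{k!}\,e^{C\Gamma}\,\frac{(CLB\varepsilon)^k(1+\Gamma)^k}{k!}.
$$

Since $\sum_ku^kv^k/(k!)^2\le e^{u+v}$ for $u,v\ge0$, it follows that

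$$
\sum_{k=0}^ne^k\,\mathbb EZ_k\le e^{C'Q}. \tag{5}
$$

Suppose $\max_i|y_i|\le B$, and let $S$ be the contact set of a solution. By convexity, that solution is also optimal for the program on $S$, so $S$ is tight. By (5) and Markov's inequality, a tight subset of size above $C'Q+t$ exists with probability at most $e^{-t}$. This proves the bound on $\widehat N$.

**Coverage.** We use two classical facts.

- The sets $\{f>0\}$, with $f$ in a $p$-dimensional vector space of functions, have VC dimension at most $p$ (Dudley, 1978).
- Take a class of VC dimension at most $p$ and $N$ i.i.d. points. The probability that some set of mass above $\eta$ contains none of the points is at most $16(2N+1)^p2^{-\eta N/2}$ (Blumer et al., 1989). The statement is trivial when $\eta N<8$.

Fix $S$ with $|S|=k$, and condition on the observations in $S$. By Proposition 5, all solutions of the program on $S$ share one center $m$. Their operators are supported on one subspace of dimension at most $R$. Their miscoverage sets

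$$
\{(x,y):(y-m(x))^2-\langle\phi_x,A\phi_x\rangle>0\}
$$

therefore lie in a class of VC dimension at most $p=R^2+1$.

If such a solution also solves the full program, its miscoverage set contains none of the other $n-k$ observations. Those observations are independent of the ones in $S$. Summing over $S$ gives, for $\eta\le1$,

$$
\begin{aligned}
&\mathbb P\big(\max_i|y_i|\le B\text{ and some solution has }\mathsf{Err}(0)>\eta\big)\\
&\qquad\le16(2n+1)^p\sum_k2^{-\eta(n-k)/2}\,\mathbb EZ_k
\le16(2n+1)^p\,2^{-\eta n/2}e^{C'Q}.
\end{aligned}
$$

This is at most $e^{-t}$ for $\eta=C(Q+\log n+t)/n$. If that value exceeds 1, there is nothing to prove.

**Polynomial decay.** For $\tau>1$,

$$
\sum_j\log(1+C_0j^{-\tau}/u)\le\int_0^\infty\log(1+C_0z^{-\tau}/u)\,dz\lesssim u^{-1/\tau}.
$$

Return to the original $\gamma$, and suppose $r_n(\gamma)<1$. The choice $\varepsilon=r_n(\gamma)$ gives

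$$
\Gamma(\varepsilon)\lesssim(\gamma\varepsilon)^{-1/\tau_{\mathsf m}}+\varepsilon^{-1/\tau_{\mathsf v}}\le2n\varepsilon.
$$

Take $t=11\log n$ and note that $\log n\lesssim nr_n^{\mathsf v}$. ∎

## 3 Examples Attaining the Limits

### 3.1 The Overlap Model: Proof of Theorem 2

The constant function is an eigenfunction of $K_\tau$, with eigenvalue $\theta_\tau=3c_\tau\sum_qq^{-\tau}$. This is the largest eigenvalue. Every mean-zero function of one coordinate $x^{q,j}$ is an eigenfunction with eigenvalue $c_\tau q^{-\tau}$. These functions span the range of the integral operator, so $\lambda_j\asymp j^{-\tau}$.

Consequently, for $f$ in the Hilbert space and $g$ depending only on $x^{q,j}$,

$$
\langle1,f\rangle=\mathbb Ef/\theta_\tau,\qquad\|g\|^2\le q^\tau\,\mathbb Eg^2/c_\tau. \tag{6}
$$

In particular, [A2] holds with $A_0=1\otimes1$. From now on write $\theta=\theta_{\tau_{\mathsf v}}$.

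The response has density at most $1/2$, and $\mathbb E_x\hat v=\operatorname{Tr}(\hat AT^{\mathsf v})\le\theta\operatorname{Tr}\hat A$. Hence

$$
1-\mathsf{Err}(\delta)\le\sqrt{1+\delta}\;\mathbb E_x\hat s\le\sqrt{(1+\delta)\,\theta\,\widehat{\mathsf{Opt}}_n}. \tag{7}
$$

So any feasible point with objective at most $(1-a)/\theta$ forces $\mathsf{Err}(\delta)\ge(a-\delta)/2$. We construct two such points.

**Overfitting the width.** Choose $q\asymp n^{1/(\tau_{\mathsf v}+1)}$ and $a=c\,r_n^{\mathsf v}$ with $c$ small. The set $I=\{i:|y_i|>1-a\}$ has expected size $na$, so $|I|\le q/4$ with probability at least $0.9$.

Let $g(x)$ be the indicator that $x^{q,1}$ differs from $x_i^{q,1}$ for all $i\in I$. Then

$$
g\le1,\qquad g(x_i)\le0\ \ (i\in I),\qquad\mathbb Eg\ge\tfrac34,\qquad\|g\|^2\le Cq^{\tau_{\mathsf v}}. \tag{8}
$$

With $s=1-ag$, the pair $(0,s\otimes s)$ is feasible. Since $aq^{\tau_{\mathsf v}}\lesssim c$, (6) gives

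$$
\theta\|s\|^2=1-2a\,\mathbb Eg+\theta a^2\|g\|^2\le1-a. \tag{9}
$$

**Overfitting the center.** We may assume $\gamma\le n$, since otherwise $r_n^{\mathsf m}\le1/n\le r_n^{\mathsf v}$. Choose $q\asymp(n/\gamma)^{1/(\tau_{\mathsf m}+1)}$, so that

$$
q/n\asymp r_n^{\mathsf m},\qquad\gamma q^{\tau_{\mathsf m}}\asymp1/r_n^{\mathsf m}. \tag{10}
$$

Let $a=c\min\{1,r_n^{\mathsf m}\}$ and $I=\{i:|y_i|>1-4a\}$. For small $c$, we have $|I|\le q/30$ with probability at least $0.95$. The set $I$ is independent of the covariates. By Proposition 9, with overall probability at least $0.9$ there is a function $m$ with

$$
m(x_i)=a\operatorname{sign}(y_i)\ \ (i\in I),\qquad\sup|m|\le3a,\qquad\|m\|^2\le Ca^2q^{\tau_{\mathsf m}}.
$$

Every residual is then at most $1-a$ in absolute value, both on $I$ and off $I$. Thus $(m,(1-a)^2\,1\otimes1)$ is feasible. For small $c$,

$$
\theta\,\widehat{\mathsf{Opt}}_n\le(1-a)^2+Ca^2/r_n^{\mathsf m}\le1-a.
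$$

Using whichever construction has the larger $a$ proves part (a).

For part (b), we have $r_n^{\mathsf m}\to\infty$, so $q/n\to\infty$ in (10). With probability tending to one, Proposition 9 interpolates all $n$ responses. Taking $A=0$ gives $\widehat{\mathsf{Opt}}_n\lesssim\gamma q^{\tau_{\mathsf m}}\to0$, and (7) finishes the proof. ∎

The first construction also justifies the claim about uniform bounds in Section 2.1. Take $q\asymp n^{2/(\tau_{\mathsf v}+2)}$ and $a=q/(40n)$ instead. With probability at least $0.9$, the band $[\pm(1-ag)]$ is feasible and has bounded trace. Its miscoverage is at least $3a/4\asymp n^{-\tau_{\mathsf v}/(\tau_{\mathsf v}+2)}$.

### 3.2 Sobolev Kernels

The lower bound $r_n^{\mathsf v}$ also holds for a standard smoothing kernel. Let $x$ be uniform on the circle $\mathbb R/\mathbb Z$, keep the uniform response, and take

$$
K^{\mathsf v}(x,z)=\theta\sum_{j\in\mathbb Z}(1+|j|)^{-\tau_{\mathsf v}}\cos2\pi j(x-z),
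$$

where $\theta$ normalizes the diagonal to 1. The constant is again the top eigenfunction, with eigenvalue $\theta$. So (7) holds, and (9) follows once we verify (8).

Take $q,a,I$ as in the width construction. Let $F(x)=\big(\sin\pi qx/(q\sin\pi x)\big)^2$ and $h=\sum_{i\in I}F(\cdot-x_i)$. The Fejér function $F$ has degree below $q$, with $0\le F\le F(0)=1$ and $\int F=1/q$.

Put $u=na/q$, which is at most $1/100$ for small $c$. Then $\mathbb E\int h=u$ and $\mathbb E\int h^2\le u+u^2$. With probability at least $0.9$, we therefore have $\int h\le1/4$ and $\int h^2\le1$. On this event $g=1-h$ satisfies (8).

For a fixed center, or for fixed $\gamma$ with $K^{\mathsf m}=K^{\mathsf v}$, the miscoverage is thus of exact order $n^{-\tau_{\mathsf v}/(\tau_{\mathsf v}+1)}$.

### 3.3 The Assumptions Are Needed

Take $\gamma=\infty$ in both examples.

**Without [A3].** Let $x$ be uniform on $[0,1]$, let $y=\pm1$, and take $K^{\mathsf v}(x,z)=e^{-|x-z|}$. All assumptions of Liang's theorem hold. By Proposition 6, $\hat s=\sum_i\alpha_ie^{-|\cdot-x_i|}$ with $\alpha_i\ge0$, and $\hat s=1$ at each knot with $\alpha_i>0$. The function is strictly convex between consecutive knots and decays outside them. Hence $\hat s<1$ almost everywhere, and $\mathsf{Err}(0)=1$ for every $n$.

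**Without [A2].** Let $\mathcal X=\mathbb N$ with $\mathbb P(x=j)\propto j^{-\tau}$, let $K^{\mathsf v}(x,z)=\mathbf 1\{x=z\}$, and let $y$ be uniform. The band has zero width on unseen categories. Their expected mass is of order $n^{-(\tau-1)/\tau}$, which is much larger than $n^{-\tau/(\tau+1)}$.

## 4 Summary

For continuous responses, variance interpolation needs neither inflation nor a separately trained center. Its worst-case miscoverage is of order $r_n(\gamma)$, and it breaks down at $\gamma\asymp n^{-\tau_{\mathsf m}}$. Shrinking the center adds an error of order $\gamma$ to the band. Balancing the two effects gives a rate that no procedure can improve.

These conclusions have three limits. For Gaussian responses, Theorem 1 applies with $B\asymp\sqrt{\log n}$, but we claim sharpness only for noise with sharp edges. The width guarantee needs condition (3), while the coverage guarantee does not. Finally, we have not optimized the dependence on $R$, which can be large for narrow kernels in high dimension.

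## A Appendix

### A.1 Remaining Propositions

For maps $W:\mathbb R^R\to\mathcal H^{\mathsf v}$, $\|W\|$ is the Hilbert–Schmidt norm. The map $\phi\otimes u$ sends $z$ to $\langle u,z\rangle\phi$.

**Proposition 5 (Optimality conditions).** *Assume $K^{\mathsf v}(x,x)\le1$ and [A2], and take a finite data set with $|y_i|\le B$. Then (1) has a solution, and all solutions share the same $m$. There are multipliers $\nu_i\ge0$ such that, with $M=\sum_i\nu_i\phi_i\otimes\phi_i$, every solution has the following properties.*

*(i) We have $M\preceq I$, $\operatorname{Tr}M\le R$ and $\operatorname{Tr}A\le RB^2$. The range of $A$ lies in $\ker(I-M)$, which has dimension at most $R$.*

*(ii) Write $A=WW^*$ with $W:\mathbb R^R\to\mathcal H^{\mathsf v}$, and $z_i=W^*\phi_i=\|z_i\|u_i$ with $\|u_i\|=1$. Put $\alpha_i=\nu_i\|z_i\|$, and let $\zeta_i\in\{\pm1\}$ be the sign of $y_i-m(x_i)$, chosen arbitrarily at zero. Then $\alpha_i=0$ off the contact set, and*

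$$
m=\gamma^{-1}\sum_i\zeta_i\alpha_i\psi_i,\qquad W=\sum_i\alpha_i\,\phi_i\otimes u_i,\qquad\sum_i\alpha_i\le RB. \tag{11}
$$

**Proof.** Project $m$ onto the span of the $\psi_i$, and compress $A$ to the span of the $\phi_i$. This preserves the constraints, and it strictly lowers the objective unless nothing changes. The problem is therefore finite-dimensional. It is coercive, convex, and strictly convex in $m$, and a large multiple of $A_0$ is strictly feasible.

Strong duality gives multipliers, vanishing on slack constraints, for which every solution satisfies

$$
M\preceq I,\qquad MA=A,\qquad m=\gamma^{-1}\sum_i\nu_i(y_i-m(x_i))\psi_i.
$$

By [A2], $\operatorname{Tr}M\le\sum_i\nu_i\le\operatorname{Tr}(A_0M)\le R$. So the eigenvalue 1 of $M$ has multiplicity at most $R$. Feasibility of $(0,B^2A_0)$ gives $\operatorname{Tr}A\le RB^2$.

At a contact point, $y_i-m(x_i)=\zeta_i\|z_i\|$. This and $W=MW$ give the two identities in (11). Finally, $\sum_i\nu_i\|z_i\|^2=\operatorname{Tr}(MA)=\operatorname{Tr}A$. By Cauchy–Schwarz, $\sum_i\alpha_i\le\sqrt{R\operatorname{Tr}A}\le RB$. ∎

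**Proposition 6 (Positive kernels).** *In Proposition 5, suppose $K^{\mathsf v}>0$ everywhere. Then $\hat s=\sum_i\alpha_iK^{\mathsf v}(x_i,\cdot)$. If also $|K^{\mathsf m}|\le K^{\mathsf v}$, then $\hat s\ge\gamma|\hat m|$.*

**Proof.** Let $f=\sum_i\alpha_i\phi_i$. Then

$$
\|f\|^2=\sum_i\nu_i\|z_i\|f(x_i)\le\|W\|\,\langle f,Mf\rangle^{1/2}\le\|W\|\,\|f\|.
$$

Hence

$$
0\ge\|f\|^2-\|W\|^2=\sum_{i,j}\alpha_i\alpha_jK^{\mathsf v}(x_i,x_j)\,(1-\langle u_i,u_j\rangle).
$$

All terms are nonnegative, so the $u_i$ with $\alpha_i>0$ coincide. Both claims now follow from (11). ∎

**Proposition 7 (Weighted determinants).** *Let $T\succeq0$ be trace class, and let $\chi_1,\dots,\chi_k$ be vectors. Suppose the positive numbers $\kappa_i$ satisfy $\kappa_i\ge\langle\chi_i,(I+T/\varepsilon)^{-1}\chi_i\rangle$. Then the Gram matrix $G$ of the vectors $\chi_i/\sqrt{\kappa_i}$ satisfies*
$$\det(I+G)\le e^k\det(I+T/\varepsilon).$$

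**Proof.** Put $\Sigma=\sum_i\chi_i\otimes\chi_i/\kappa_i$ and $\Omega=(I+T/\varepsilon)^{-1}$. Then

$$
\det(I+G)=\det(I+\Sigma)\le\det(I+T/\varepsilon+\Sigma)=\det(I+T/\varepsilon)\det(I+\Omega^{1/2}\Sigma\Omega^{1/2}).
$$

The last factor is at most $\exp\operatorname{Tr}(\Omega\Sigma)\le e^k$. ∎

**Proposition 8 (Covering).** *Let $U$ be a linear map from $\mathbb R^d$ to a Hilbert space. Any subset of a ball of radius $\rho$ in $\mathbb R^d$ can be split into at most $6^d\det(I+U^*U)^{1/2}$ parts whose images under $U$ have diameter at most $\rho$. The same holds for subsets of a ball of radius $\rho$ in the Hilbert space, with images under $U^*$.*

**Proof.** In both cases the image lies in an ellipsoid with semi-axes $\rho s_1,\dots,\rho s_d$, where the $s_j$ are the singular values of $U$. Identify it with a possibly degenerate ellipsoid in $\mathbb R^d$, and take a maximal $\rho/2$-separated subset.

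The open balls of radius $\rho/4$ around these points are disjoint. Comparing support functions shows that they lie in the ellipsoid with semi-axes $\rho\sqrt{2(s_j^2+1/16)}$. Their number is therefore at most $\prod_j\sqrt{32s_j^2+2}$. Assign each image point to a nearest center. ∎

The next argument comes from perfect hashing (Majewski et al., 1996).

**Proposition 9 (Bounded interpolation).** *Draw $N\le q/6$ independent covariates from the overlap model. With probability at least $1-18N^2/q^2$, for all targets $t_1,\dots,t_N\in[-b,b]$ there is $m$ in the Hilbert space of $K_\tau$ with*

$$
m(x_i)=t_i\ \ (i\le N),\qquad\sup|m|\le3b,\qquad\|m\|^2\le9b^2q^\tau/c_\tau.
$$

**Proof.** Form the bipartite graph that joins point $i$ to its three categories $(j,x_i^{q,j})$. A cycle through $\ell\ge2$ points is specified by those points and $\ell$ coordinate labels, with consecutive labels distinct. It requires $\ell$ equalities between disjoint pairs of independent uniform variables. A cycle therefore exists with probability at most $\sum_{\ell\ge2}(3N/q)^\ell\le18N^2/q^2$.

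If there is no cycle, root each tree at a category and give the root the value 0. Each point $i$ has one parent category and two children. If the parent has value $u$, give both children the value $(t_i-u)/2$. By induction, all values lie in $[-b,b]$.

Let $m(x)$ be the sum of the values of the three categories of $x$. It interpolates the targets, and (6) bounds its norm. ∎

### A.2 Proof of the Volume Lemma

Program (1) is homogeneous under $(y,m,A)\mapsto(By,Bm,B^2A)$, so we may take $B=1$. Recall that $\gamma=1$. The case $k=0$ is trivial.

Put $\kappa_i=\kappa(x_i)$. Let $G^{\mathsf m}$ and $G^{\mathsf v}$ be the Gram matrices of the vectors $\psi_i/\sqrt{\kappa_i}$ and $\phi_i/\sqrt{\kappa_i}$. By Proposition 7,

$$
\det(I+G^{\mathsf m})\le e^{k+\Gamma},\qquad\det(I+G^{\mathsf v})\le e^{k+\Gamma}. \tag{12}
$$

For each tight response vector $y$, choose a solution for which all points are contact points, together with the objects of Proposition 5. Then

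$$
y_i=m(x_i)+\zeta_i\|W^*\phi_i\|,\qquad i\le k. \tag{13}
$$

We split the set of tight vectors into parts of small volume. After Step 1, each step multiplies the number of parts by at most $e^{C(k+\Gamma)}$.

**Step 1: signs and weights.** Put

$$
\rho=\sqrt{\varepsilon/k},\qquad h_i=\rho/\sqrt{k\kappa_i}\le1/k.
$$

Tile the nonnegative orthant by boxes with sides $h_1,\dots,h_k$. Split according to the sign vector $\zeta$ and the box containing $\alpha$. A box that meets $\{\sum_i\alpha_i\le R\}$ lies in $\{\sum_i\alpha_i\le R+1\}$. The number of parts is therefore at most

$$
\frac{2^k(R+1)^k}{k!\,\prod_ih_i}. \tag{14}
$$

Fix a part, and let $\alpha^0$ be the lower corner of its box. On this part,

$$
0\le\alpha_i^0\le\alpha_i,\qquad\sum_i\kappa_i(\alpha_i-\alpha_i^0)^2\le\rho^2.
$$

**Step 2: the center.** By (11), the vector $(m(x_i)/\sqrt{\kappa_i})_i$ is the image under $G^{\mathsf m}$ of $(\zeta_i\sqrt{\kappa_i}\,\alpha_i)_i$. The latter lies in a ball of radius $\rho$. Proposition 8 gives at most

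$$
6^k\det(I+(G^{\mathsf m})^2)^{1/2}\le6^k\det(I+G^{\mathsf m})
$$

subparts. On each, $(m(x_i)/\sqrt{\kappa_i})_i$ ranges over a set of diameter at most $\rho$.

**Step 3: the rounding error.** Define $U(b_1,\dots,b_k)=\sum_i\phi_i\otimes b_i/\sqrt{\kappa_i}$ for $b_i\in\mathbb R^R$. Then $\det(I+U^*U)=\det(I+G^{\mathsf v})^R$. By (11),

$$
W=E+\sum_i\alpha_i^0\,\phi_i\otimes u_i,\qquad E=U\Big(\big(\sqrt{\kappa_i}(\alpha_i-\alpha_i^0)u_i\big)_i\Big). \tag{15}
$$

The argument of $U$ has norm at most $\rho$. Split into at most $6^{Rk}\det(I+G^{\mathsf v})^{R/2}$ subparts on which $E$ has diameter at most $\rho$.

**Step 4: the operator.** We show that $W$ is now determined up to a bounded number of directions. Take two members of one part, mark the second by primes, and put $\Delta=W-W'$. We have the identity

$$
\|z_i-z_i'\|^2=(\|z_i\|-\|z_i'\|)^2+\|z_i\|\,\|z_i'\|\,\|u_i-u_i'\|^2.
$$

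Since $\alpha_i^0\le\sqrt{\alpha_i\alpha_i'}$, it yields

$$
\alpha_i^0\|u_i-u_i'\|\le\sqrt{\nu_i\nu_i'}\;\|\Delta^*\phi_i\|.
$$

Let $\Pi$ be the spectral projection of $M$ onto its eigenvalues above $1/256$. Its rank is at most $256R$, because $\operatorname{Tr}M\le R$. For any $Z:\mathbb R^R\to\mathcal H^{\mathsf v}$ with $\|Z\|=1$ and $\Pi Z=0$,

$$
\Big\langle Z,\sum_i\alpha_i^0\,\phi_i\otimes(u_i-u_i')\Big\rangle
\le\sum_i\sqrt{\nu_i}\,\|Z^*\phi_i\|\cdot\sqrt{\nu_i'}\,\|\Delta^*\phi_i\|
\le\sqrt{\operatorname{Tr}(Z^*MZ)\operatorname{Tr}(\Delta^*M'\Delta)}\le\frac{\|\Delta\|}{16}.
$$

The last step uses $M'\preceq I$. Together with (15) and Step 3, this gives

$$
\|(I-\Pi)(W-W')\|\le\rho+\|W-W'\|/16. \tag{16}
$$

Consider a subset of the part on which $W$ has diameter at most $D$, where $D\ge16\rho$. Fix one member $W$ and its projection $\Pi$. By (16), every other member satisfies $\|(I-\Pi)(W'-W)\|\le D/8$.

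The operators $\Pi(W'-W)$ lie in a ball of radius $D$ in a space of dimension at most $256R^2$. That ball is covered by $17^{256R^2}$ balls of radius $D/8$. The subset therefore splits into at most that many pieces of diameter at most $D/2$.

Start from $D=2\sqrt R$ and repeat. After at most $\log_2(2\sqrt R/\rho)$ rounds, $W$ has diameter at most $16\rho$ on each piece. The number of pieces is at most $(4Rk/\varepsilon)^C$.

By [A2], $1\le\operatorname{Tr}(A_0T^{\mathsf v})\le R\lambda_1^{\mathsf v}$, and hence $1/\varepsilon\le Re^\Gamma$. So the number of pieces is at most $e^{C(k+\Gamma)}$.

**Step 5: the half-widths.** We have $U^*W=(W^*\phi_i/\sqrt{\kappa_i})_i$. By Proposition 8, split into at most $6^{Rk}\det(I+G^{\mathsf v})^{R/2}$ subparts on which this vector has diameter at most $16\rho$.

**Conclusion.** By (13) and Steps 2 and 5, the vector $(y_i/\sqrt{\kappa_i})_i$ has diameter at most $17\rho$ on each final part. The unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$. Each part thus lies in an ellipsoid of volume at most

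$$
(2\pi e/k)^{k/2}(17\rho)^k\prod_i\sqrt{\kappa_i}\le71^k\prod_ih_i\kappa_i.
$$

By (12), the number of parts is at most $e^{C(k+\Gamma)}$ times (14). The factors $h_i$ cancel in the product, which proves the lemma. ∎

### A.3 Proof of Theorem 3

**Part (a).** On $\mathcal C$, we have $1/(2L)\le\sigma\le L/2$ and $|y|\le1+L/2$. The pair $(m^\star,A^\star)$ is almost surely feasible. By (3), $\mathbb E_x[w\hat v]\le\operatorname{Tr}\hat A$ and $\mathbb E_x[w\sigma^2]=\operatorname{Tr}A^\star$. Comparing objective values gives

$$
\gamma\|\hat m\|^2+\mathbb E_x[w(\hat v-\sigma^2)_+]\le\gamma\|m^\star\|^2+\mathbb E_x[w(\sigma^2-\hat v)_+].
$$

Let $\ell(x)=|\mathsf{PI}^\star(x)\setminus\widehat{\mathsf{PI}}(x)|$. Then $\mathbb E_x\ell\le L\,\mathsf{Err}(0)$, and $(\sigma^2-\hat v)_+\le2\sigma(\sigma-\hat s)_+\le\sigma\ell$. Also $(\hat v-\sigma^2)_+\ge\sigma(\hat s-\sigma)_+$. It follows that

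$$
\gamma\|\hat m\|^2+c\,\mathbb E_x(\hat s-\sigma)_+\le\gamma\|m^\star\|^2+C\,\mathsf{Err}(0). \tag{17}
$$

The symmetric difference of the two intervals has length $2\ell+2(\hat s-\sigma)$. Hence $\mathsf{Dist}(\widehat{\mathsf{PI}})\lesssim\gamma\|m^\star\|^2+\mathsf{Err}(0)$. Take expectations and apply Theorem 1.

**A sufficient condition for (3).** Suppose $K^{\mathsf v}\ge0$ and $\sigma=\mathbb E[g(x)\phi_x]$, where $g$ and $\sigma$ are bounded above and below by positive constants. Put $w=g/\sigma$ and $A^\star=\sigma\otimes\sigma$. Then

$$
\operatorname{Tr}A^\star=\|\sigma\|^2=\mathbb E[g\sigma]=\mathbb E[w\sigma^2].
$$

For square-integrable $h$,

$$
2h(x)h(z)\le h(x)^2\frac{\sigma(z)}{\sigma(x)}+h(z)^2\frac{\sigma(x)}{\sigma(z)}.
$$

Integrating against $K^{\mathsf v}(x,z)w(x)w(z)$ gives $\|\mathbb E[wh\phi_x]\|^2\le\mathbb E[wh^2]$. Thus $h\mapsto\mathbb E[wh\phi_x]$ is a contraction from the $w$-weighted $L^2$ space into $\mathcal H^{\mathsf v}$. Its adjoint is also a contraction, which is the first condition in (3).

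**Part (b).** Take $L\ge3/\theta$. Fix $q$ and group the categories of $x^{q,1}$ into $q/2$ pairs. For $\omega\in\{\pm1\}^{q/2}$, let $e_\omega$ equal $\omega_p$ on the first category of pair $p$ and $-\omega_p$ on the second. It is an eigenfunction of both kernels, with eigenvalues

$$
\mu^{\mathsf m}=c_{\tau_{\mathsf m}}q^{-\tau_{\mathsf m}},\qquad\mu^{\mathsf v}=c_{\tau_{\mathsf v}}q^{-\tau_{\mathsf v}}.
$$

Let $0<b\le1/2$, and let $y$ be uniform on one of the following bands.

- *Unknown width:* $m^\star=0$ and $\sigma=1+be_\omega$, with $b\le\mu^{\mathsf v}/(2\theta)$. The sufficient condition above applies with $g=1/\theta+be_\omega/\mu^{\mathsf v}$, and gives $w\in[1/(3\theta),3/\theta]$. These distributions lie in $\mathcal C_0$.
- *Unknown center:* $m^\star=be_\omega$ and $\sigma=1$, with $b\le\sqrt{\mu^{\mathsf m}}$. Here $\|m^\star\|\le1$ and $w=1/\theta$, so these distributions lie in $\mathcal C$.

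In either family, flipping $\omega_p$ changes the band only on a set of covariates of mass $2/q$. There the two intervals have symmetric difference of length $4b$. The law of one observation changes by at most $4b/q$ in total variation. If $b\le q/(8n)$, the two sample laws are within total variation $1/2$.

By the triangle inequality, any band has losses on that set, under the two distributions, that sum to at least $8b/q$. The two expected losses therefore sum to at least $4b/q$. Averaging over $\omega$ and summing over the $q/2$ pairs gives

$$
\max_\omega\mathbb E_\omega\,\mathsf{Dist}(J)\ge b.
$$

For the first family, $q\asymp n^{1/(\tau_{\mathsf v}+1)}$ allows $b\asymp r_n^{\mathsf v}$. For the second, $q\asymp n^{2/(\tau_{\mathsf m}+2)}$ allows $b\asymp n^{-\tau_{\mathsf m}/(\tau_{\mathsf m}+2)}$.

**Part (c).** The upper bound is part (a). On $\mathcal C$ we have $\mathsf{Err}(0)\le L\,\mathsf{Dist}(\widehat{\mathsf{PI}})$, and the distribution of Theorem 2 belongs to $\mathcal C$. This gives the lower bound of order $r_n(\gamma)$. It remains to obtain the term $\gamma$.

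Take the smallest $q$ for which $b=\sqrt{\mu^{\mathsf m}}\le\gamma/(4R)$. Since $\gamma\le1$, we have $b\asymp\gamma$. Use the unknown-center distribution with any fixed $\omega$, so that $|y|\le2$. By (11),

$$
|\mathbb E_x[\hat me_\omega]|=\frac{\mu^{\mathsf m}}{\gamma}\Big|\sum_i\zeta_i\alpha_ie_\omega(x_i)\Big|\le\frac{2Rb^2}{\gamma}\le\frac b2.
$$

Since $\mathbb E_x[m^\star e_\omega]=b$, we get $\mathbb E_x|\hat m-m^\star|\ge b/2$.

If $\mathsf{Dist}(\widehat{\mathsf{PI}})\ge\gamma$, there is nothing more to show. Otherwise (17) gives $\|\hat m\|\le C$, so $\sup|\hat m-m^\star|\le C+1$. At each $x$, the symmetric difference has length at least $\min\{|\hat m(x)-m^\star(x)|,1\}$. Therefore

$$
\mathsf{Dist}(\widehat{\mathsf{PI}})\ge\frac{\mathbb E_x|\hat m-m^\star|}{C+1}\gtrsim\gamma.\qquad\blacksquare
$$
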